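# Which Delays Matter? The Tight Complexity of Zeroth-Order Feedback Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the zeroth-order feedback optimization (ZFO) algorithm of Tang, Ren and Li, each agent updates its action using the newest cost differences it has received. The known nonconvex guarantee is of order $\epsilon^{-2}$ and grows with the average delay. We ask which property of the delays actually sets the speed of ZFO, and find that it is their mismatch rather than their size. We prove matching upper and lower bounds for every network and every periodic delay schedule. With constant delays the complexity is $\Theta(\sqrt\beta\,\epsilon^{-3/2})$, where $\beta$ is a discrepancy of the balls of the communication graph. If the delays fluctuate at all, the exponent becomes $2$. As a consequence, adding links to a network of $n$ agents can slow ZFO down by a factor $\Theta(n)$, and by no more.**

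## I. INTRODUCTION

This paper concerns $n\ge2$ agents that jointly solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{j=1}^n f_j(x^1,\dots,x^n).\tag{1}$$

Agent $i$ sets only the block $x^i\in\mathbb R^{d_i}$ and measures only the value of $f_i$. The costs are smooth and may be nonconvex, and $d=\sum_i d_i\ge n$.

Tang, Ren and Li [1] introduced the ZFO algorithm for (1). The agents perturb their actions simultaneously and relay the resulting cost differences through a network. Each agent then moves using the newest difference it holds from every agent. It is shown in [1] that $O(\bar b\sqrt n\,d/\epsilon^2)$ iterations bring the mean squared gradient below $\epsilon$, where $\bar b$ is the root mean square of the pairwise delay bounds.

Both the update rule and the bound suggest that the age of the data is what slows the method down. We ask whether this is so: *given a network and the timing of its messages, which property of the delays determines the complexity of ZFO?*

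Age by itself turns out to affect only a lower-order term. At a stationary point, the cost differences caused by one perturbation nearly sum to zero, although each may be large. An agent spoils this cancellation if it applies them unequally often, or at different times. These two effects determine the complexity.

### A. Our Contributions

First, we measure the two effects by explicit quantities $\alpha$ and $\beta$. For small $\epsilon$, and unless both vanish, we prove that optimally tuned ZFO needs $\Theta(\alpha\epsilon^{-2}+\sqrt\beta\,\epsilon^{-3/2})$ iterations. This covers deterministic and random periodic schedules.

Second, we improve the known guarantees without changing the algorithm. With constant delays, the rate is $T^{-2/3}$ rather than $T^{-1/2}$. For any fixed bound on the additional delays, the factor $\bar b\sqrt n$ disappears. With noisy measurements, the leading term improves from $\bar b\sqrt n\,d^2/\epsilon^3$ in [2] to $d^2/(n\epsilon^3)$.

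Third, we evaluate $\beta$ on several families of graphs. It can decrease while all distances grow, and we determine the largest slowdown that adding links can cause.

### B. Related Work

*a) Zeroth-order feedback optimization:* The closest work is the journal version [2] of [1]. It adds convex and noisy problems and keeps the noiseless nonconvex bound. Later papers treat diminishing parameters [3] and coupled constraints [4]. Wang et al. [5] replace relaying by consensus on cost values of equal age, for strongly convex costs. We know of no earlier lower bound for ZFO.

*b) Consensus optimization:* Terms of order $\epsilon^{-3/2}$ appear in upper bounds for gossip [6] and relay [7] methods, in which every agent keeps a copy of the whole decision vector. Their coefficients involve spectral gaps and diameters. In that setting, Zhang et al. [8] obtain zeroth-order upper bounds of order $T^{-1/2}$ or $T^{-2/3}$, depending on how the agents' randomness is coupled.

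*c) Delayed and incremental methods:* Delayed updates that are all eventually applied are known to cost little [9], [10]. We borrow from the analysis of random reshuffling [11] the device of treating a block of iterations as one inexact gradient step. Sparser networks are known to help when additional links increase latency [12]. In our example no delay increases.

### Notation

The norm $\|\cdot\|$ is Euclidean. For $v\in\mathbb R^d$, the block of agent $i$ is $v^i$. The letters $C$ and $c$ denote positive constants that may change from one occurrence to the next.

## II. PROBLEM FORMULATION

We use the model of [1], [2].

1) **Measurements.** When the joint action is $x$, agent $j$ observes $f_j(x)$ plus noise. The noises have mean zero and variance at most $\sigma^2$. They are independent of each other and of all other sources of randomness.

2) **Communication.** Messages travel along a connected undirected graph with distances $b_{ij}$. At time $t$, agent $i$ uses the sample that agent $j$ produced at time $\tau^i_j(t)\le t$. We call $\tau^i_j(t)$ the *stamp*, $t-\tau^i_j(t)$ the *delay*, and the family $\tau$ the *schedule*. Schedules are indexed by $t\in\mathbb Z$, and negative stamps carry no data.

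ZFO always uses the newest sample received, so $\tau^i_i(t)=t$ and stamps never decrease. If every link delivers at every step, the delays are constant and equal to $b_{ij}$. In [1] they may vary in $[b_{ij},b_{ij}+\Delta]$. Our theorems also allow agents to use older samples deliberately.

## III. ALGORITHM

### A. The ZFO Iteration

Fix a step size $\eta>0$ and a smoothing radius $u>0$. At time $s\ge0$ the agents draw the blocks of a fresh vector $z(s)\sim\mathcal N(0,I_d)$ and play $x(s)\pm uz(s)$. Agent $j$ obtains the sample

$$D_j(s)=\frac{f_j(x(s)+uz(s))-f_j(x(s)-uz(s))}{2u}+\nu_j(s),$$

where the noise term satisfies $\mathbb E\nu_j(s)^2\le\sigma^2/(2u^2)$. Starting from $x(0)=x_0$, the update is

$$x^i(t+1)=x^i(t)-\frac\eta n\sum_{j:\,\tau^i_j(t)\ge0}D_j(\tau^i_j(t))\,z^i(\tau^i_j(t)).\tag{2}$$

### B. Two Measures of Mismatch

Let

$$N_{ij}(s)=\#\{t:\tau^i_j(t)=s\},\qquad P_{ij}(s,t)=\#\{t'\ge t:\tau^i_j(t')=s\}.$$

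Thus $N_{ij}(s)$ counts all uses of $D_j(s)$ by agent $i$, and $P_{ij}(s,t)$ counts those still pending at time $t$.

After scaling, the local gradients at a stationary point belong to

$$\mathcal S=\Big\{g=(g_1,\dots,g_n):\ g_j\in\mathbb R^d,\ \|g_j\|\le1,\ \sum_jg_j=0\Big\}.$$

For $g\in\mathcal S$, define a seminorm on $n\times n$ matrices by

$$|A|_g^2=\sum_{i}d_i\Big\|\frac1n\sum_jA_{ij}g_j\Big\|^2 .$$

It vanishes for all $g$ exactly when every row of $A$ is constant. Our two measures are

$$\alpha=\sup_{s,\,g}\ \mathbb E\,|N(s)|_g^2,\qquad \beta=\sup_{t,\,g}\ \mathbb E\sum_{s<t}|P(s,t)|_g^2.\tag{3}$$

The first records errors that never cancel, and the second records errors that have not cancelled yet.

## IV. CONVERGENCE ANALYSIS

**Assumption 1.** Every $f_j$ is $G$-Lipschitz and has an $L$-Lipschitz gradient. Moreover $f(x_0)-\inf f\le F$, where $F\ge G^2/L$.

**Assumption 2.** The schedule is independent of the perturbations and the noises. There are integers $B,m\ge1$ such that all delays are at most $B$ and all $N_{ij}(s)\le m$. For every $t'$, the families $(\tau(t))_{t<t'}$ and $(\tau(t))_{t\ge t'+B}$ are independent.

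A schedule is *$p$-periodic* if the law of its delays is invariant under a time shift by $p$. Constant delays have $m=p=1$. Every deterministic schedule allowed in [1] satisfies Assumption 2 with $m=\Delta+1$. Links that fail independently at odd times give a random $2$-periodic example.

Define

$$\mathcal E(T)=\sup\ \frac1{T-B+1}\sum_{t=B}^T\mathbb E\|\nabla f(x(t))\|^2,$$

where the supremum is over all instances satisfying Assumption 1. This is the criterion of [1]. Let

$$M=\max\Big\{\frac{G^2\alpha}{\epsilon},\ G\sqrt{\frac\beta\epsilon}\Big\}.$$

Constants depend only on $m$ in Theorem 1, and only on $m$ and $p$ in Theorem 2 and Corollary 1. For constant delays they are therefore absolute.

**Theorem 1** (Upper bound). *Let Assumptions 1 and 2 hold and let $0<\epsilon\le G^2$. For suitable constants, put*

$$H=\Big\lceil C\Big(d+B+M+\frac{\sigma^2L^2d^2}{n\epsilon^2}\Big)\Big\rceil,\qquad \eta=\frac c{LH},\qquad u^2=\frac{c\,\epsilon}{L^2d}.$$

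*Then $\mathcal E(T)\le\epsilon$ for all $T\ge CLFH/\epsilon$. The same holds if $\alpha$ and $\beta$ are replaced by upper bounds.*

**Theorem 2** (Lower bound). *Suppose in addition that the schedule is $p$-periodic, $\sigma=0$, $\epsilon\le G^2/4$ and $M\ge C(d+B)$. If $\mathcal E(T)\le\epsilon$ for some $\eta,u>0$ and some $T\ge8(B+p)$, then $T\ge cLFM/\epsilon$.*

The proofs are in Appendices I and II. Let $T^*(\epsilon)$ be the least $T\ge8(B+p)$ for which some choice of $\eta,u$ gives $\mathcal E(T)\le\epsilon$.

**Corollary 1** (Sample complexity). *Let $\sigma=0$, and let the newest-sample rule produce a periodic schedule satisfying Assumption 2. For all sufficiently small $\epsilon$,*

$$T^*(\epsilon)=\begin{cases}\Theta\big(LFG\sqrt\beta\,/\epsilon^{3/2}\big)\ \text{with }\beta>0,&\text{if the delays are a.s. constant in time},\\[3pt] \Theta\big(LFG^2\alpha/\epsilon^{2}\big)\ \text{with }\alpha>0,&\text{otherwise.}\end{cases}$$

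*Proof.* Since $N_{ii}(s)=1$, we have $\alpha=0$ exactly when all $N_{ij}(s)=1$ almost surely. This says that each $\tau^i_j$ is a nondecreasing bijection of $\mathbb Z$, that is, a shift. In that case $P_{ii}(t-1,t)=0$ and $P_{ij}(t-1,t)=1$ for $j\ne i$, so $\beta>0$. Now apply Theorems 1 and 2. □

We make four comments on these results.

1) **Arbitrary bounded delays.** Consider any schedule allowed in [1] that is independent of the data, and condition on it. Then $\alpha\le m^2d$, $\beta\le m^2dB$ and $B\le d+\Delta$. For fixed $\Delta$ and $\sigma=0$, Theorem 1 gives $O(LFG^2d/\epsilon^2)$ on every graph. Section V-B shows that this is attained.

2) **Noise.** For $\sigma>0$, the leading term as $\epsilon\to0$ is $\sigma^2L^3Fd^2/(n\epsilon^3)$. For fixed $\Delta$ it does not depend on the graph.

3) **Waiting.** With constant delays, agent $i$ can wait until all samples of a given time have arrived, so that $\tau^i_j(t)=t-\max_kb_{ik}$. Combining data of equal age is a known device [5], [9]. It gives $\alpha=\beta=0$, and for $\sigma=0$ Theorem 1 recovers the centralized bound $O(LFd/\epsilon)$ of [13]. By Theorem 2, using the newest data is slower than waiting by an unbounded factor as $\epsilon\to0$.

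4) **Scope.** Theorem 2 concerns iteration (2) with constant parameters and the criterion $\mathcal E$. It is not a lower bound for all algorithms. We also do not show that the term $d+B$ or the noise term in Theorem 1 is necessary.

## V. NETWORK EXAMPLES

### A. Constant Delays

With constant delays, $\beta$ measures how badly the balls of the graph can misrepresent the whole population of agents.

**Proposition 1.** *Let the delays equal $b_{ij}$, and let $B$ be the diameter. Then*

$$\beta=\max_{g\in\mathcal S}\sum_id_i\sum_{r\ge0}\Big\|\frac1n\sum_{j:\,b_{ij}\le r}g_j\Big\|^2,\qquad \frac{dB}{2n^2}\le\beta\le\frac{dB}4.\tag{4}$$

*When all $d_i$ are equal, $\beta/d$ is as follows.*

| Graph | $\bar b$ | $\beta/d$ |
|---|---|---|
| Complete graph or star | $\Theta(1)$ | $\Theta(n^{-2})$ |
| Two equal cliques sharing a vertex | $\Theta(1)$ | $\Theta(1)$ |
| Hypercube, $n=2^k$ | $\Theta(\log n)$ | $4^{-k}\binom{2k-2}{k-1}=\Theta(1/\sqrt{\log n})$ |
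| Standard 4-regular Cayley graph of $SL_2(\mathbb F_\ell)$, $\ell$ an odd prime | $\Theta(\log n)$ | $O(n^{-1/3}\log n)$ |
| Cubic grid of fixed dimension $k$ | $\Theta(n^{1/k})$ | $\Theta(n^{1/k})$ |

The proof is in Appendix III. Since $d\ge n$, the maximization in (4) is a semidefinite program in the Gram matrix of $g$.

For a square grid of agents with scalar actions, the bound of [1] is $O(n^2/\epsilon^2)$. For small $\epsilon$, the true complexity is $\Theta(n^{3/4}/\epsilon^{3/2})$.

**Corollary 2** (A sharp Braess paradox). *With delays $b_{ij}$, $\sigma=0$ and $\epsilon$ sufficiently small, adding links multiplies $T^*(\epsilon)$ by at most $O(n)$. For odd $n$ and equal $d_i$, completing a star to two equal cliques that share its center multiplies it by $\Theta(n)$.*

*Proof.* Adding links does not increase the diameter, so by (4) it multiplies $\beta$ by at most $n^2/2$. The first two rows of the table attain this order. Apply Corollary 1. □

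### B. Half-Duplex Links

Take a bipartite graph with two sides of equal size, such as the eighty-turbine grid of [1]. Let the sides transmit in alternate steps. A sample produced when its owner transmits travels one hop per step. Every other sample is overwritten before it is sent. Thus $\Delta=1$ and $m=p=2$.

For $i\ne j$, the count $N_{ij}(s)$ is $2$ if $j$ transmits at time $s$, and $0$ otherwise. Take $g_j=\pm e$ on the two sides, where $e$ is a unit vector. This gives $\alpha\ge d(1-1/n)^2$, so $T^*(\epsilon)=\Theta(LFG^2d/\epsilon^2)$ for small $\epsilon$.

### C. Delays That Depend on the Data

The proof in [1] implicitly assumes that the delays are independent of the perturbations. Without this, ZFO can diverge even when $\Delta=1$.

Take two agents with scalar actions and no noise. Let $f_1=f+x^1$ and $f_2=f-x^1$, where $f$ is a Huber function of $x^1$ with maximal slope $0.02$. For odd $s$, discard the message carrying $D_2(s)$ whenever $|D_2(s)|<|D_2(s-1)|$.

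Put $\zeta_s=z^1(s)^2$. Both $D_1(s)z^1(s)$ and $-D_2(s)z^1(s)$ lie in $[0.98\zeta_s,1.02\zeta_s]$. Since $0.98^3/1.02^2>0.9$, the samples stamped $s-1$ and $s$ together increase $x^1$ by at least

$$\tfrac\eta2\big[0.98\zeta_{s-1}+0.9\max\{\zeta_{s-1},\zeta_s\}-1.02(\zeta_{s-1}+\zeta_s)\big].$$

These variables are i.i.d. over odd $s$. Their mean is positive because $\mathbb E\max\{\zeta_0,\zeta_1\}=1+2/\pi$. By the strong law, $x^1(t)\to\infty$ and $\|\nabla f(x(t))\|\to0.02$ almost surely, for every $\eta$ and $u$.

## VI. CONCLUSION

At high accuracy, the complexity of noiseless ZFO is set by how unevenly each agent applies samples that were measured together. Unequal multiplicities cost $\alpha/\epsilon^2$, and unequal arrival times cost $\sqrt\beta/\epsilon^{3/2}$.

Questions left open include 1) lower bounds for varying step sizes, 2) the sharp dependence on $m$ and $p$, and 3) the smallest possible $\beta$ among graphs of bounded degree.

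## APPENDIX I: PROOF OF THEOREM 1

For a window $W=[t_0,t_1)$ of $h$ time steps, let

$$U_{ij}(s)=\#\{t\in W:\tau^i_j(t)=s\},\qquad Q_g(W)=\sum_s|U(s)|_g^2 .$$

Then $\sum_sU_{ij}(s)=h$ and $\sum_sU_{ij}(s)^2\le mh$. Jensen's inequality gives $Q_g(W)\le mdh$. For $t_0\ge0$, summing (2) over $W$ yields

$$x^i(t_0)-x^i(t_1)=\frac\eta n\sum_{s\ge0}\sum_jU_{ij}(s)D_j(s)z^i(s).\tag{5}$$

**Lemma 1.** *For fixed $g\in\mathcal S$, we have $\mathbb EQ_g(W)\le3(\alpha h+2\beta)$. If $h\ge B$, then*

$$Q_g(W)\ge\sum_{s<t_0}|P(s,t_0)|_g^2+\sum_{t_0\le s<t_1-B}|N(s)|_g^2 .$$

*Proof.* Since $P(s,t)=N(s)$ for $t\le s$,

$$U(s)=\mathbf 1_{s<t_0}P(s,t_0)+\mathbf 1_{s\in W}N(s)-\mathbf 1_{s<t_1}P(s,t_1).$$

The triangle inequality and (3) give the upper bound. For the lower bound, note that $P(s,t_1)=0$ when $s<t_1-B$. □

**Lemma 2.** *Let $\psi$ have an $L$-Lipschitz gradient with $\nabla\psi(y)=0$. Put $R(z)=[\psi(x+uz)-\psi(x-uz)]/(2u)$ and $\rho^2=\|x-y\|^2+u^2d$. For $z\sim\mathcal N(0,I_d)$ and each scalar coordinate $z_l$,*

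$$\|\mathbb E[Rz]\|^2\le L^2\rho^2,\qquad \operatorname{Var}(Rz_l)\le8L^2\rho^2 .$$

*Proof.* We have $\|\nabla R(z)\|^2\le L^2(\|x-y\|^2+u^2\|z\|^2)$. Gaussian integration by parts gives $\mathbb E[Rz]=\mathbb E\nabla R$, which proves the first claim.

Now apply the Gaussian Poincaré inequality $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$ to $Rz_l$, and then to $R$, which is odd and hence centered:

$$\operatorname{Var}(Rz_l)\le2\mathbb E[z_l^2\|\nabla R\|^2]+2\mathbb ER^2\le2\mathbb E[(z_l^2+1)\|\nabla R\|^2].$$

The right side is at most $2L^2(2\|x-y\|^2+(2d+2)u^2)\le8L^2\rho^2$. □

Fix an integer $H\ge d+B$. Put $\gamma=\eta H$, $y_k=x(kH)$ and $y_{-1}=x_0$. For $0\le h\le H$, define $e_{k,h}$ by

$$x(kH+h)=y_k-\eta h\nabla f(y_k)-\gamma e_{k,h}.\tag{6}$$

Set $V_{-1}=0$ and

$$A_k=\mathbb E\|\nabla f(y_k)\|^2,\quad V_k=\max_h\mathbb E\|x(kH+h)-y_k\|^2,\quad E_k=\max_h\mathbb E\|e_{k,h}\|^2 .$$

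These are finite because the costs are Lipschitz. Finally, let

$$\theta=\frac{G^2\alpha}H+\frac{G^2\beta}{H^2}+L^2u^2d+\frac{\sigma^2d}{nu^2H}.$$

**Lemma 3.** *There is $C_1\ge1$, depending only on $m$, such that*

$$E_k\le C_1\Big(\frac dHA_k+L^2(V_{k-1}+V_k)+\theta+G^2\mathbf 1_{k=0}\Big).$$

*Proof.* Take $W=[kH,kH+h)$. Only stamps in $[(k-1)H,(k+1)H)$ occur in (5). Put

$$a_j=\nabla f_j(y_{k-1}),\qquad a=\nabla f(y_{k-1}),\qquad g_j=\frac{a_j-a}{2G}.$$

Then $g\in\mathcal S$. The point $y_{k-1}$ depends only on randomness before time $(k-1)H$. By Assumption 2, it is independent of the matrices $U(s)$ and of the perturbations in (5).

Write $D_j(s)=\langle a_j,z(s)\rangle+R_j(s)+\nu_j(s)$, where $R_j(s)$ is the quotient in Lemma 2 for $\psi=f_j-\langle a_j,\cdot\rangle$ at $x=x(s)$. We bound the contribution of each term to (5) divided by $\eta$.

*Linear term.* Its $i$th block is $\sum_{s\ge0}\langle w_i(s),z(s)\rangle z^i(s)$, where $w_i(s)=\frac1n\sum_jU_{ij}(s)a_j$. Condition on the schedule and on $y_{k-1}$.

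For $k\ge1$, the mean is $ha$. For $k=0$, each pair $(i,j)$ loses at most $B$ uses to negative stamps, so the mean is within $BG\le HG$ of $ha$.

The summands are independent, and

$$\operatorname{Var}(\langle w,z\rangle z_l)=\|w\|^2+w_l^2.\tag{7}$$

Substituting $a_j=a+2Gg_j$, the total variance is at most

$$2\sum_{s,i}d_i\|w_i(s)\|^2\le4mdH\|a\|^2+16G^2Q_g(W).$$

Independence and Lemma 1 give $\mathbb EQ_g(W)\le3(\alpha H+2\beta)$. Also, $\mathbb E\|a-\nabla f(y_k)\|^2\le L^2V_{k-1}$.

*Remainder.* Every relevant stamp satisfies

$$\mathbb E\|x(s)-y_{k-1}\|^2+u^2d\le\bar\rho^2:=2V_{k-1}+2V_k+u^2d .$$

Let $\mu_j(s)$ be the mean of $R_j(s)z(s)$ given the schedule and the history before time $s$. By Jensen's inequality and Cauchy–Schwarz,

$$\sum_i\Big\|\frac1n\sum_{j,s}U_{ij}(s)\mu^i_j(s)\Big\|^2\le\frac{mH}n\sum_{j,s}\|\mu_j(s)\|^2,$$

where $s$ takes at most $2H$ values. By Lemma 2, the expectation is at most $2mH^2L^2\bar\rho^2$. The centered terms are martingale differences in $s$. By Lemma 2 and $U_{ij}(s)\le m$, their sum has second moment at most $16m^2dHL^2\bar\rho^2$.

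*Noise.* The terms are orthogonal over $(j,s)$, so their sum has second moment at most $mdH\sigma^2/(2nu^2)$.

The vector $He_{k,h}$ is the sum of these three contributions minus $h\nabla f(y_k)$. Dividing the bounds by $H^2$ and using $d\le H$ proves the lemma. □

We now prove Theorem 1. Choose $\gamma=1/(L\sqrt{32C_1})$ and $H\ge8C_1d+B$. By (6), $V_k\le2\gamma^2(A_k+E_k)$. Summing Lemma 3 over $0\le k<K$ gives

$$\sum E_k\le\frac18\sum A_k+\frac18\sum(A_k+E_k)+C_1(K\theta+G^2).$$

Since $\gamma\le1/L$, smoothness and (6) give

$$f(y_{k+1})\le f(y_k)-\frac\gamma2\|\nabla f(y_k)\|^2+\frac\gamma2\|e_{k,H}\|^2 .$$

Hence $\sum A_k\le2F/\gamma+\sum E_k$. Combining the two summed inequalities and using $G^2\le LF$, we obtain

$$\sum(A_k+E_k)\le C(LF+K\theta).$$

Within block $k$,

$$\mathbb E\|\nabla f(x(kH+h))\|^2\le2A_k+2L^2V_k\le3(A_k+E_k).$$

For $T\ge2H$, taking $K=\lceil T/H\rceil$ therefore yields

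$$\mathcal E(T)\le C\Big(\frac{LFH}T+\theta\Big).$$

Choose the constant in $u^2$ small, and then the constant in $H$ large, so that $C\theta\le\epsilon/2$. The other term is at most $\epsilon/2$ for the stated $T$. □

## APPENDIX II: PROOF OF THEOREM 2

One instance forces the step size to be large, and another forces it to be small.

**Lemma 4.** *If $\mathcal E(T)\le\epsilon\le G^2/4$, then $\eta T\ge F/(16\epsilon)$.*

*Proof.* Let $\lambda=2\sqrt\epsilon$ and $x_0=0$. Let every $f_j$ equal $\psi(x_1)$, a function of the first scalar coordinate. The derivative $\psi'$ equals $-\lambda$ up to the point $F/(2\lambda)$, then increases with slope $L$ to $0$, and stays there. The initial gap is $F/2+\lambda^2/(2L)\le F$, so Assumption 1 holds.

Since $|D_j(s)|\le\lambda|z_1(s)|$, we have $\mathbb E|x_1(t)|\le\eta T\lambda$ for $t\le T$. Suppose $\eta T<F/(16\epsilon)$. By Markov's inequality, $x_1(t)\le F/(2\lambda)$ with probability at least $1/2$. Then $\mathbb E\|\nabla f(x(t))\|^2\ge2\epsilon$ for all $t\le T$, a contradiction. □

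For $g\in\mathcal S$, consider the instance

$$f(x)=\int_0^{\|x\|}\min\{Lr,G/2\}\,dr,\qquad f_j(x)=f(x)+\frac G2\langle g_j,x\rangle,\qquad x_0=0.\tag{8}$$

It satisfies Assumption 1. For every $u>0$,

$$\frac{|f(x+uz)-f(x-uz)|}{2u}\le|\langle\nabla f(x),z\rangle|.\tag{9}$$

To see this, put $r_\pm=\|x\pm uz\|$. The numerator is at most $\min\{L|r_+^2-r_-^2|,\ G|r_+-r_-|\}/2$. Now use $r_+^2-r_-^2=4u\langle x,z\rangle$, $r_++r_-\ge2\|x\|$ and $\nabla f(x)=\min\{L,G/(2\|x\|)\}\,x$.

**Lemma 5.** *On instance (8), let $\Gamma_s=\mathbb E\|\nabla f(x(s))\|^2$. For integers $t_0,H\ge B$, put $t_1=t_0+H$, $W=[t_0,t_1)$ and*

$$S(t_0)=\Gamma_{t_0}+\Gamma_{t_1}+\frac1H\sum_{s=t_0-B}^{t_1-1}\Gamma_s .$$

*Then*

$$G^2\,\mathbb EQ_g(W)\le C\,S(t_0)\big((\eta L)^{-2}+H(H+d)\big).$$

*Proof.* Both sides are linear in the law of the schedule, so we may fix the schedule. Write $S=S(t_0)$ and $Q=Q_g(W)$. If $S\ge G^2/4000$, the claim follows from $Q\le mdH$. Assume $S<G^2/4000$.

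All stamps used in $W$ are nonnegative. By (5),

$$x(t_0)-x(t_1)=\eta\Big(\frac G2Y+Z\Big),\tag{10}$$

where

$$Y^i=\sum_s\Big\langle\frac1n\sum_jU_{ij}(s)g_j,\ z(s)\Big\rangle z^i(s),\qquad Z^i=\sum_s\Big(\frac1n\sum_jU_{ij}(s)\Big)D(s)z^i(s),$$

and $D(s)$ is the difference quotient of $f$.

We first bound $Z$. Given the past, (9) shows that $D(s)z(s)$ has second moment at most $(d+2)\|\nabla f(x(s))\|^2$. By (9) and Bessel's inequality, its mean has norm at most $\|\nabla f(x(s))\|$. Separating conditional means from martingale differences gives

$$\mathbb E\|Z\|^2\le2m^2(2H+d+2)\sum_{s=t_0-B}^{t_1-1}\Gamma_s\le CH(H+d)S .$$

Next, (7) gives $\mathbb E\|Y\|^2\ge Q$. Each coordinate of $Y$ is a polynomial of degree two in Gaussian variables, so its $L^4$ norm is at most three times its $L^2$ norm [14, Theorem 5.10]. Minkowski's inequality then gives $\mathbb E\|Y\|^4\le81(\mathbb E\|Y\|^2)^2$. By the Paley–Zygmund inequality, $\|Y\|^2\ge Q/2$ with probability at least $1/324$.

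By Markov's inequality, outside an event of probability at most $3/1000$,

$$\|\nabla f(x(t_0))\|^2\le1000S,\quad \|\nabla f(x(t_1))\|^2\le1000S,\quad\|Z\|^2\le1000\,\mathbb E\|Z\|^2 .$$

Since $3/1000<1/324$, some outcome satisfies all four inequalities. As $1000S<G^2/4$, both iterates then lie in the quadratic region of $f$, and their norms are at most $\sqrt{1000S}/L$. Solving (10) for $Y$ at this outcome proves the claim. □

We now prove Theorem 2. Let $B\le H\le T/4$. The interval $[2B,T-H]$ contains at least $T/(4p)$ integers of each residue class modulo $p$. The sum of $S(t_0)$ over this interval is at most $4\sum_{t=B}^T\Gamma_t\le4T\epsilon$. Hence every class contains a $t_0$ with $S(t_0)\le16p\epsilon$.

By periodicity, $\mathbb EQ_g(W)$ depends on $t_0$ only through its class. Lemma 5 therefore gives

$$q(H):=\frac{G^2}\epsilon\sup_{g,\,|W|=H}\mathbb EQ_g(W)\le C_2\big((\eta L)^{-2}+H(H+d)\big),\tag{11}$$

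where $C_2$ depends only on $m$ and $p$.

*Case 1: $M=G\sqrt{\beta/\epsilon}$.* Lemma 1 gives $q(B)\ge M^2$. Since $M\ge C(d+B)$ with $C$ large, (11) implies $(\eta L)^{-1}\ge cM$. Lemma 4 then gives $T\ge cLFM/\epsilon$.

*Case 2: $M=G^2\alpha/\epsilon$.* Take $H=\lfloor\min\{T/4,\ M/(8pC_2)\}\rfloor$. The hypotheses on $T$ and $M$ ensure $H\ge2(B+p)$ and $C_2(H+d)\le M/(4p)$. Lemma 1 and periodicity give

$$q(H)\ge M\Big\lfloor\frac{H-B}p\Big\rfloor\ge\frac{MH}{2p}.$$

Thus (11) implies $(\eta L)^{-2}\ge cMH$, and Lemma 4 gives

$$T\ge c\,\frac{LF}\epsilon\sqrt{M\min\{T,M\}}.$$

If $T\ge M$, this is the claim. Otherwise it gives $T\ge c^2(LF/\epsilon)^2M$, which implies the claim because $LF\ge\epsilon$. □

## APPENDIX III: PROOF OF PROPOSITION 1

*The formula.* For $r=t-s-1\ge0$, we have $P_{ij}(s,t)=\mathbf 1_{b_{ij}>r}$. Since $\sum_jg_j=0$, the sums of $g$ over a ball and over its complement have equal norms. This proves the identity in (4).

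*General bounds.* That common norm is at most $n/2$, and it vanishes for $r\ge B$. This gives the upper bound.

For the lower bound, let the $g_j$ be unit vectors forming a regular simplex. Their sum over a set of size $k$ has squared norm $k(n-k)/(n-1)$, which is at least $1$ for $0<k<n$. Every vertex has eccentricity at least $B/2$, so at least $B/2$ radii give such a ball.

*Complete graph, star and two cliques.* In the complete graph and the star, each vertex has at most two proper balls, of sizes $1$ and $2$. Hence $\beta\le5d/n^2$.

For two cliques sharing a vertex, take $g_j=0$ at that vertex and $g_j=\pm e$ on the two sides. The radius $r=1$ gives $\beta/d\ge2\big(\frac{n-1}{2n}\big)^3\ge2/27$. In all three cases, the matching bound follows from (4).

*Grids.* Let the side length be $\ell\ge2$ and put $a=\lceil\ell/4\rceil$. Take $g_j=\pm e$ on two opposite corner cubes of side $a$, and $g_j=0$ elsewhere. A ball centered in the first cube contains that cube and misses the second whenever

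$$k(a-1)\le r<k(\ell-2a+1).$$

There are at least $k\ell/8$ such radii, and each cube holds at least a fraction $4^{-k}$ of the agents. Hence $\beta/d\ge4^{-3k}k\ell/8$. The upper bound follows from (4).

For the last two families, let $K_r$ be the matrix with entries $\mathbf 1_{b_{ij}\le r}$. Let $\Lambda$ be the largest eigenvalue of $\sum_{r<B}K_r^2$ on the vectors with zero sum. Since $\sum_j\|g_j\|^2\le n$, we have $\beta/d\le\Lambda/n^2$. Equality holds if $\Lambda$ has a $\pm1$-valued eigenvector with zero sum.

*Hypercube.* The $\pm1$-valued characters diagonalize every $K_r$. On a character of weight $w\ge1$, the eigenvalues of the sphere matrices have generating function $(1-y)^w(1+y)^{k-w}$. Taking partial sums, the eigenvalues $\lambda_r$ of $K_r$ satisfy

$$\sum_r\lambda_ry^r=(1-y)^{w-1}(1+y)^{k-w}.$$

By Parseval's identity, $\sum_r\lambda_r^2$ is the average of $|1-y|^{2(w-1)}|1+y|^{2(k-w)}$ over the unit circle. By Hölder's inequality, this is at most the average of $|1+y|^{2(k-1)}$, which equals $\binom{2k-2}{k-1}$. Equality holds for $w=1$.

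*Cayley graph.* The generators are $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and their transposes, and $n=\ell^3-\ell$. These graphs are expanders, so $B=O(\log n)$ [15]. By a theorem of Frobenius, every nontrivial irreducible representation of the group has dimension at least $(\ell-1)/2$.

We use the multiplicity argument for quasirandom groups [16]. The matrix $K_r$ commutes with left translations, so each of its eigenvalues $\lambda$ on the zero-sum vectors has multiplicity at least $(\ell-1)/2$. Therefore

$$\frac{\ell-1}2\,\lambda^2\le\operatorname{tr}K_r^2\le n^2 .$$

Summing over $r<B$ gives $\beta/d\le2B/(\ell-1)=O(n^{-1/3}\log n)$. □
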